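# The Empirical Beta Copula Process in Hölder Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segers, Sibuya and Tsukahara [J. Multivariate Anal. 155 (2017) 35–51] proved that the empirical beta and Bernstein copula processes converge weakly in the supremum norm. We strengthen this to convergence in Hölder norms and identify the critical exponent for every copula $C$. Let $\gamma_C\in[0,1/2]$ be the Hölder regularity of the functions $\{u_j(1-u_j)\}^{1/2}\,\partial C/\partial u_j$. For independent observations, the empirical beta copula process converges in the Hölder space of order $\gamma>0$ if $\gamma<\gamma_C$, and does not if $\gamma>\gamma_C$.

Under strong mixing at rate $k^{-a}$, $a>1$, convergence holds for $\gamma<(1-1/a)\gamma_C$, and this bound is sharp for every $a$ and every positive value of $\gamma_C$. The weighted limit theorem of Berghaus and Segers follows, under weaker smoothness and mixing assumptions.

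Necessary and sufficient conditions on the degrees of the empirical Bernstein copula are also given. For smooth copulas with lower tail dependence, the admissible polynomial growth rates shrink to that of the empirical beta copula as $\gamma$ increases to $1/2$.

*AMS subject classifications:* 62G20, 62G30, 60F17.

*Keywords:* Bernstein polynomial, Copula, Empirical beta copula, Hölder space, Strong mixing, Weak convergence.

## 1 Introduction

Consider a strictly stationary sequence of random vectors $X_i=(X_{i,1},\dots,X_{i,d})$, $d\ge2$, with continuous margins $F_1,\dots,F_d$ and copula $C$. Thus $C$ is the distribution function of $U_i=(F_1(X_{i,1}),\dots,F_d(X_{i,d}))$. We assume throughout that almost surely no coordinate contains ties, which is automatic for independent observations. If $R_{i,j}$ is the rank of $X_{i,j}$ among $X_{1,j},\dots,X_{n,j}$, the empirical copula is
$$
\mathbb C_n(u)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\mathbf 1\{R_{i,j}\le nu_j\},\qquad u\in[0,1]^d .
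$$
For degrees $m=(m_1,\dots,m_d)\in\mathbb N^d$, put $m_*=\min_jm_j$ and $m^*=\max_jm_j$. The Bernstein polynomial of a function $f$ on $[0,1]^d$ is
$$
B_mf(u)=\mathrm E f(S_1/m_1,\dots,S_d/m_d),
$$
where the $S_j$ are independent Binomial$(m_j,u_j)$ variables. We write $B_n$ when all degrees equal $n$. Then $B_m\mathbb C_n$ is the empirical Bernstein copula of Sancetta and Satchell [16], and $\mathbb C_n^\beta=B_n\mathbb C_n$ is the empirical beta copula of Segers, Sibuya and Tsukahara [18].

We also need the empirical checkerboard copula $\mathbb C_n^\#$, the multilinear interpolant of $\mathbb C_n$ on $\{0,1/n,\dots,1\}^d$. It is a copula, it lies within $d/n$ of $\mathbb C_n$, and $\mathbb C_n^\beta=B_n\mathbb C_n^\#$. The associated processes are
$$
\mathbb G_n=\sqrt n(\mathbb C_n-C),\quad \mathbb G_n^\#=\sqrt n(\mathbb C_n^\#-C),\quad \mathbb G_{n,m}=\sqrt n(B_m\mathbb C_n-C),\quad \mathbb G_n^\beta=\sqrt n(\mathbb C_n^\beta-C).
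$$

Improving on Janssen et al. [9], Segers et al. [18, Theorem 3.6(ii)] showed that $\mathbb G_{n,m}$ and $\mathbb G_n$ have the same weak limit in the supremum norm if $n=O(m_*)$ and each partial derivative $\dot C_j$ is continuous where $0<u_j<1$. Kojadinovic and Yi [11] treated more general smoothers and sequential processes, and Kojadinovic [10] obtained almost sure rates, in the same norm.

The closest earlier result in a stronger topology is that of Berghaus and Segers [2], which builds on Berghaus et al. [1]. Under second-order smoothness of $C$ and geometric strong mixing, they proved that $\mathbb G_n^\beta$ still converges after division by a weight that vanishes on part of the boundary.

A Hölder norm controls the increments of a process at all locations and scales. Limit theory in these norms goes back to Lamperti [12], and Hamadouche [7] studied smoothed univariate empirical processes in them. The discontinuous process $\mathbb G_n$ has no such limit theorem, but its smoothed versions do. Our results are the following.

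1. The critical Hölder exponent of $\mathbb G_n^\beta$ for independent data is the Hölder regularity $\gamma_C$ of the functions $\{u_j(1-u_j)\}^{1/2}\dot C_j(u)$. For strong mixing coefficients of order $k^{-a}$, the worst-case critical exponent is $(1-1/a)\gamma_C$, in every dimension (Theorem 3.7). This contains the theorem of [2] (Remark 3.9).
2. For independent data and copulas as smooth as those in [2], $\mathbb G_n^\beta$ converges in the Hölder space with modulus $\rho$ if and only if $\{h\log(1/h)\}^{1/2}=o(\rho(h))$ (Corollary 3.8).
3. In the same setting, $\mathbb G_{n,m}$ converges to the usual limit in the Hölder space of order $\gamma\in(0,1/2)$ if
$$
n^{1/(2-2\gamma)}\ll m_*\le m^*\ll n^{1/(2\gamma)} .
$$
The upper bound is always necessary, and the lower bound is necessary under lower tail dependence (Corollary 3.8).

All three rest on Theorem 3.6, whose case $\rho\equiv1$ gives back Theorem 3.6(ii) of [18].

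Section 2 collects the analytic tools. The limit theorems are derived in Section 3 and shown to be sharp in Section 4. Section 5 mentions what remains open. The Appendix bounds the oscillations of the empirical process with known margins.

The letter $K$ denotes a finite constant that may change from line to line and does not depend on $n$, $m$, $h$ or the sample.

## 2 Hölder spaces and smoothness of copulas

### 2.1 Hölder spaces and Bernstein polynomials

Call two points of $[0,1]^d$ *$h$-neighbours* if they differ in at most one coordinate, and by at most $h$. Let $\omega(f,h)$ be the supremum of $|f(u)-f(v)|$ over all $h$-neighbours. Subdividing a segment gives
$$
\omega(f,x)\le(1+x/h)\,\omega(f,h),\qquad x\ge0,\ h>0. \tag{2.1}
$$

A *modulus* is a nondecreasing function $\rho:(0,1]\to(0,\infty)$ such that $h/\rho(h)$ is nondecreasing and tends to $0$ as $h\downarrow0$. Let $\mathcal H_\rho$ be the Banach space of functions $f$ with $\omega(f,h)=o(\rho(h))$ as $h\downarrow0$, normed by
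$$
\|f\|_\rho=\|f\|_\infty+\sup_{0<h\le1}\omega(f,h)/\rho(h).
$$
Allowing arbitrary pairs of points instead of neighbours gives an equivalent norm. For $\rho(h)=h^\gamma$, $0\le\gamma<1$, we write $\mathcal H_\gamma$ and $\|\cdot\|_\gamma$. In particular, $\mathcal H_0$ is the space of continuous functions with the uniform topology.

Every $\mathcal H_\rho$ contains the Lipschitz functions, and hence the paths of $\mathbb G_n^\#$ and $\mathbb G_{n,m}$. For $0<\delta\le1$ we have
$$
\|f\|_\rho\le\{2+\rho(1)\}\frac{\|f\|_\infty}{\rho(\delta)}+\sup_{0<h\le\delta}\frac{\omega(f,h)}{\rho(h)}. \tag{2.2}
$$

The next two lemmas are classical in substance; see Lindvall [13] and Lamperti [12].

**Lemma 2.1.** *For bounded $f$, we have $\omega(B_mf,h)\le2\omega(f,h)$ and $\|B_mf\|_\rho\le2\|f\|_\rho$. The same holds if only some of the coordinates are smoothed. Moreover, $\|B_mf-f\|_\rho\to0$ as $m_*\to\infty$, uniformly over $f$ in compact subsets of $\mathcal H_\rho$.*

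*Proof.* Realize $S_j$ as $\sum_{i\le m_j}\mathbf 1\{V_{i,j}\le u_j\}$, with the same independent uniform variables $V_{i,j}$ for all $u$. The random points attached to two $h$-neighbours then differ in at most one coordinate, by an amount with mean at most $h$. Now (2.1) gives the inequalities.

If $f\in\mathcal H_\rho$, then $\|B_mf-f\|_\infty\to0$ and $\omega(B_mf-f,h)\le3\omega(f,h)$. Hence $\|B_mf-f\|_\rho\to0$ by (2.2). The convergence is uniform on compact sets because the operators are uniformly bounded. ∎

It follows that $\mathcal H_\rho$ is separable. We write $\rightsquigarrow$ for weak convergence and $\ell^\infty$ for the space of bounded functions on $[0,1]^d$.

**Lemma 2.2.** *Let $Z_n$ be random elements of $\mathcal H_\rho$ with $Z_n\rightsquigarrow Z$ in $\ell^\infty$. Suppose that $\sup_{0<h\le1}\omega(Z_n,h)/w(h)=O_P(1)$ for a positive function $w=o(\rho)$. Then $Z_n\rightsquigarrow Z$ in $\mathcal H_\rho$.*

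*Proof.* The sets $\{f:\|f\|_\infty\le M,\ \omega(f,\cdot)\le Mw\}$ are compact in $\mathcal H_\rho$, by the Arzelà–Ascoli theorem and (2.2). So $(Z_n)$ is tight in $\mathcal H_\rho$, and convergence in $\ell^\infty$ identifies its limit points. ∎

We shall also use the standard formula for the derivative of a univariate Bernstein polynomial:
$$
(B_mf)'(t)=m\,\mathrm E\{f((S+1)/m)-f(S/m)\},\qquad S\sim\text{Binomial}(m-1,t). \tag{2.3}
$$

### 2.2 The Hölder index of a copula

The smoothness assumption in [18], due to Segers [17], is the following.

**Condition 2.3.** For every $j$, the derivative $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $I_j=\{u\in[0,1]^d:0<u_j<1\}$.

Suppose that it holds, and recall that $0\le\dot C_j\le1$. Write $\bar t=t(1-t)$. A *weight* is a continuous, nondecreasing, concave function $\lambda$ on $[0,1]$ with $\lambda(0)=0$ and $\lambda(1)=1$. The weights we need are the powers $h^\theta$, $0<\theta\le1$, and Lévy's modulus
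$$
\lambda_0(h)=\{h\log(e/h)\}^{1/2}.
$$

Put $\psi_j(u)=\lambda(\bar u_j)\dot C_j(u)$ on $I_j$ and $\psi_j=0$ elsewhere. These functions are continuous on the closed cube. Define
$$
\Omega_\lambda(h)=\max_j\omega(\psi_j,h),\qquad D_\lambda(h)=\max_j\sup\ \lambda(\bar u_j)\,|\dot C_j(u)-\dot C_j(v)|,
$$
the supremum being over $h$-neighbours $u,v\in I_j$. For $\lambda(h)=h^\theta$ we write $\Omega_\theta$ and $D_\theta$. The *Hölder index* of $C$ is
$$
\gamma_C=\sup\{\gamma\ge0:\Omega_{1/2}(h)=O(h^\gamma)\text{ as }h\downarrow0\}.
$$
If Condition 2.3 fails, we set $\gamma_C=0$. Some of our statements become more explicit under a stronger assumption.

**Condition 2.4.** Condition 2.3 holds, and the functions $u\mapsto\bar u_j\dot C_j(u)$ are Lipschitz.

The second-order condition of [1, 2, 17] requires continuous derivatives $\ddot C_{jk}$ with $|\ddot C_{jk}(u)|\le K\min(1/\bar u_j,1/\bar u_k)$. It makes the gradient of $\bar u_j\dot C_j$ bounded, and so implies Condition 2.4. It is satisfied by the nonsingular bivariate Gaussian copulas and by many extreme-value copulas [17, Section 5]. The Clayton copula with parameter $\vartheta>0$ also satisfies Condition 2.4, as one sees by differentiating $u_j\dot C_j=u_j(C/u_j)^{1+\vartheta}$.

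**Lemma 2.5.** *Assume Condition 2.3, and let $0<h\le1$.*

*(i) For every weight, $\lambda(h)\le4\Omega_\lambda(h)$, $\ D_\lambda(h)\le2\Omega_\lambda(h)$ and $\Omega_\lambda(h)\le\lambda(h)+D_\lambda(h)$.*

*(ii) If $\lambda(x)\ge\sqrt x$ for all $x$, then $\Omega_{1/2}\le6\Omega_\lambda$. In the other direction, for $0<\theta\le1/2$,*
$$
\Omega_\theta(h)\le K\,\Omega_{1/2}(h)^{2\theta},\qquad \Omega_{\lambda_0}(h)\le K\{\log(e/h)\}^{1/2}\,\Omega_{1/2}(h).
$$

*(iii) Under Condition 2.4, $\Omega_\lambda(h)\le K\lambda(h)$ for every weight.*

In particular, $\gamma_C\le1/2$ for every copula, with equality under Condition 2.4.

*Proof.* (i) We have $\dot C_j=1$ when all other coordinates equal $1$. Together with the subadditivity of $\lambda$, this gives
$$
|\lambda(\bar s)-\lambda(\bar t)|\le\min\{\Omega_\lambda(h),\lambda(h)\},\qquad |s-t|\le h.
$$
Taking $s=0$ and $t=h/2$ yields $\Omega_\lambda(h)\ge\lambda(h/4)\ge\lambda(h)/4$. The other two inequalities follow from
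$$
\psi_j(u)-\psi_j(v)=\lambda(\bar u_j)\{\dot C_j(u)-\dot C_j(v)\}+\{\lambda(\bar u_j)-\lambda(\bar v_j)\}\dot C_j(v),\qquad u,v\in I_j,
$$
and from $|\psi_j(u)|\le\lambda(h)$ when $u$ has an $h$-neighbour outside $I_j$.

(ii) If $\lambda(x)\ge\sqrt x$, then $D_{1/2}\le D_\lambda$. Since $x\le x^{2\theta}$ on $[0,1]$, we have $D_\theta\le D_{1/2}^{2\theta}$. Separating the cases $\bar u_j\le h$ and $\bar u_j>h$ gives $D_{\lambda_0}(h)\le\lambda_0(h)+\{\log(e/h)\}^{1/2}D_{1/2}(h)$. Each claim now follows from (i).

(iii) Here $D_1(h)\le Kh$ by (i). Thus $D_\lambda(h)\le\sup_x\lambda(x)\min(1,Kh/x)\le K\lambda(h)$, because $\lambda(x)/x$ is nonincreasing. Apply (i) again. ∎

## 3 Asymptotics in Hölder norms

We consider two sampling schemes, each with its own weight $\lambda$. Let $\alpha(k)$ be the supremum of $|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|$ over $A\in\sigma(X_i:i\le0)$ and $B\in\sigma(X_i:i\ge k)$.

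- **(I)** The $X_i$ are independent. In this case $\lambda=\lambda_0$.
- **(M$_a$)** We have $\alpha(k)=O(k^{-a})$, where $a>1$. In this case $\lambda(h)=h^\theta$, for any fixed $\theta$ with $0<\theta<\theta_a:=(a-1)/(2a)$.

Let $\mathbb U_n(u)=n^{-1/2}\sum_{i\le n}[\mathbf 1\{U_i\le u\}-C(u)]$. Under either scheme, $\mathbb U_n\rightsquigarrow\mathbb U$ in $\ell^\infty$, where $\mathbb U$ is a continuous centered Gaussian process with covariance $\sum_{k\in\mathbb Z}\operatorname{Cov}(\mathbf 1\{U_0\le u\},\mathbf 1\{U_k\le v\})$; see Rio [15, Theorem 7.3]. If Condition 2.3 holds too, Corollary 2.5 of Bücher and Volgushev [3] gives, in $\ell^\infty$,
$$
\mathbb G_n\rightsquigarrow\mathbb G^C,\qquad \mathbb G^C(u)=\mathbb U(u)-\sum_{j=1}^d\dot C_j(u)\,\mathbb U(1,\dots,1,u_j,1,\dots,1). \tag{3.1}
$$
Terms with $u_j\in\{0,1\}$ are read as zero. The same convergence holds for $\mathbb G_n^\#$.

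In [18], $\mathbb G_{n,m}$ is split into a stochastic term and a bias term. A Hölder norm also detects the jumps of $\mathbb C_n$, so we use three terms:
$$
\mathbb G_{n,m}=B_m\mathbb G_n^\#+\sqrt n\,B_m(\mathbb C_n-\mathbb C_n^\#)+\sqrt n\,(B_mC-C). \tag{3.2}
$$
We call them the stochastic, rounding and bias terms. They are studied in turn and combined in Subsection 3.4.

### 3.1 Stochastic term

Under both schemes, $\lambda(h)/\sqrt h$ is nonincreasing and at least $1$. Hence there is a unique $h_n\in[1/n,1]$ with $\lambda(h_n)=\sqrt n\,h_n$, and $h_n\to0$. The next lemma is proved in the Appendix.

**Lemma 3.1.** *Under (I) or (M$_a$), and for any copula, $\ \sup_{h_n\le h\le1}\omega(\mathbb U_n,h)/\lambda(h)=O_P(1)$.*

The passage to ranks is deterministic. We start from the representation by empirical quantiles used in [17], but estimate its increments directly, without linearizing it.

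**Proposition 3.2.** *Under Condition 2.3 and either (I) or (M$_a$),*
$$
\sup_{0<h\le1}\omega(\mathbb G_n^\#,h)/\Omega_\lambda(h)=O_P(1).
$$

*Proof.* Let $M\ge1$ bound the supremum in Lemma 3.1. We show that $\omega(\mathbb G_n^\#,h)\le KM^4\Omega_\lambda(h)$ for all $h$.

A copula is nondecreasing and $1$-Lipschitz in each coordinate. So, for $h\le h_n$,
$$
\omega(\mathbb G_n^\#,h)\le\sqrt n\,h\le\lambda(h)\le4\Omega_\lambda(h).
$$
From now on let $h_n\le h\le1$. Then
$$
n^{-1/2}\le\lambda(h)\le\sqrt n\,h,\qquad \omega(\mathbb U_n,x)\le M\lambda(h)\sqrt{x/h}\quad\text{for }x\ge h. \tag{3.3}
$$

For $0<t<1$, let $Q_j(t)$ be the $\lceil nt\rceil$th smallest of $U_{1,j},\dots,U_{n,j}$. Set $Q_j(0)=0$, $Q_j(1)=1$ and $\xi_j(t)=\sqrt n\{Q_j(t)-t\}$. If $\mathbb U_{n,j}$ denotes the $j$th margin of $\mathbb U_n$, then
$$
0\le\xi_j(t)+\mathbb U_{n,j}(Q_j(t))\le n^{-1/2}. \tag{3.4}
$$
Let $|s-t|\le h$ and $x=|Q_j(s)-Q_j(t)|$. If $x\ge h$, then (3.3) and (3.4) give
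$$
x\le h+n^{-1}+M\sqrt{hx}\le3M\sqrt{hx}.
$$
Therefore, for every $h\in[h_n,1]$ and $|s-t|\le h$,
$$
|Q_j(s)-Q_j(t)|\le9M^2h,\qquad|\xi_j(s)-\xi_j(t)|\le4M^2\lambda(h). \tag{3.5}
$$

Next let $z$ lie between $t$ and $Q_j(t)$, and put $h'=\max\{h,\min(z,1-z)\}$. At least one of $t$ and $Q_j(t)$ is within $h'$ of $\{0,1\}$, where both $\xi_j$ and $\mathbb U_{n,j}$ vanish. Using (3.5) in the first case and (3.4) in the second, we obtain
$$
|\xi_j(t)|\le4M^2\lambda(h')\le8M^2\{\lambda(\bar z)+\lambda(h)\}. \tag{3.6}
$$

For $u\in(0,1)^d$, put $Q(u)=(Q_1(u_1),\dots,Q_d(u_d))$ and $u^y=u+y\{Q(u)-u\}$, $0\le y\le1$. The empirical distribution function of the $U_i$ at $Q(u)$ equals $\mathbb C_n^\#(\lceil nu_1\rceil/n,\dots,\lceil nu_d\rceil/n)$. Hence
$$
\mathbb G_n^\#(u)=\mathbb U_n(Q(u))+\sum_{j=1}^d\int_0^1\xi_j(u_j)\,\dot C_j(u^y)\,dy+r_n(u),\qquad|r_n(u)|\le d\,n^{-1/2}\le d\lambda(h).
$$

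Let $u,v\in(0,1)^d$ be $h$-neighbours. By (3.5), $u^y$ and $v^y$ are $9M^2h$-neighbours for every $y$. So the increment of $\mathbb U_n\circ Q$ is at most $3M^2\lambda(h)$. By (3.5), and by (3.6) with $z=u_j^y$,
$$
|\xi_j(u_j)\dot C_j(u^y)-\xi_j(v_j)\dot C_j(v^y)|\le4M^2\lambda(h)+8M^2\{D_\lambda(9M^2h)+\lambda(h)\}.
$$
Lemma 2.5(i) and (2.1) give $D_\lambda(9M^2h)\le20M^2\Omega_\lambda(h)$ and $\lambda(h)\le4\Omega_\lambda(h)$. This proves the bound on the open cube, and continuity extends it to the boundary. ∎

### 3.2 Rounding term

The rounding term is zero for the empirical beta copula. In general it limits how large the degrees can be. Note that the $j$th univariate margin of $\mathbb G_{n,m}$ is the nonrandom function
$$
\mu_{n,j}(t)=n^{-1/2}\,\mathrm E\{\lfloor nS/m_j\rfloor-nS/m_j\},\qquad S\sim\text{Binomial}(m_j,t).
$$

**Lemma 3.3.** *(i) We have $\|\sqrt n\,B_m(\mathbb C_n-\mathbb C_n^\#)\|_\rho\le K/\{\sqrt n\,\rho(1/m^*)\}$.*

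*(ii) If $\sqrt h=o(\rho(h))$ and $\|\mu_{n,j}\|_\rho\to0$ for every $j$, then $\sqrt n\,\rho(1/m^*)\to\infty$.*

*Proof.* (i) The function is bounded by $d/\sqrt n$. By (2.3), its partial derivatives are bounded by $2dm^*/\sqrt n$. Apply (2.2) with $\delta=1/m^*$.

(ii) If $m^*<2n$, then $\sqrt n\,\rho(1/m^*)\ge\sqrt n\,\rho(1/(2n))$, which tends to infinity. Otherwise, choose $j$ with $m_j=m^*$ and take $t=1-1/m_j$. Then $S=m_j-1$ with probability at least $1/e$, and on this event the fractional part of $nS/m_j$ is at least $1/2$. Thus $\mu_{n,j}(t)\le-1/(2e\sqrt n)$, whereas $\mu_{n,j}(1)=0$. It follows that $\sqrt n\,\rho(1/m^*)\ge1/(2e\|\mu_{n,j}\|_\rho)$. ∎

### 3.3 Bias term

Let $B^{(j)}$ be the Bernstein operator of degree $m_j$ acting on the $j$th variable only. Since
$$
B_mC-C=\sum_{j=1}^dB^{(1)}\cdots B^{(j-1)}(B^{(j)}C-C), \tag{3.7}
$$
Lemma 2.1 allows us to smooth one variable at a time. For $\rho\equiv1$, the following result is the uniform bias estimate of [18].

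**Proposition 3.4.** *If Condition 2.3 holds and $\Omega_{1/2}=o(\rho)$, then $\sqrt{m_*}\,\|B_mC-C\|_\rho\to0$ as $m_*\to\infty$.*

*Proof.* Fix $j$ and write $p=m_j$, $w=\Omega_{1/2}$ and $r=\sqrt p\,(B^{(j)}C-C)$. We shall prove
$$
\|r\|_\infty\le4w(p^{-1/2}),\qquad\omega(r,h)\le28\,w(h). \tag{3.8}
$$
Then (2.2) with $\delta=p^{-1/2}$ gives $\|r\|_\rho\to0$, and (3.7) finishes the proof.

Fix all coordinates other than the $j$th, and regard $C$ and $r$ as functions $f(t)$ and $r(t)$ of $t=u_j$. We have $r(0)=r(1)=0$. For $0<t<1$, let $\sigma=\sigma(t)=(\bar t/p)^{1/2}$, and let $pW$ be Binomial$(p,t)$. Lemma 2.5(i) gives
$$
\sqrt p\,|f'(x)-f'(t)|\le2w(|x-t|)/\sigma,\qquad0<x<1. \tag{3.9}
$$
Since $W$ has mean $t$ and variance $\sigma^2$, (3.9) and (2.1) yield
$$
|r(t)|=\sqrt p\,\Big|\mathrm E\int_t^W\{f'(x)-f'(t)\}\,dx\Big|\le\frac{2w(\sigma)}\sigma\,\mathrm E\Big\{|W-t|+\frac{(W-t)^2}\sigma\Big\}\le4w(\sigma). \tag{3.10}
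$$
This proves the first half of (3.8).

By (2.3), $r'(t)=\sqrt p\,\mathrm E\{f'(W')-f'(t)\}$. Here $W'=(S+V)/p$, where $S$ is Binomial$(p-1,t)$ and $V$ is an independent uniform variable. Note that $\mathrm E|W'-t|\le\sigma+1/p$. If $\sigma\ge1/p$, then (3.9) and (2.1) give
$$
|r'(t)|\le6w(\sigma)/\sigma. \tag{3.11}
$$
If $\sigma<1/p$, then $|r'(t)|\le\sqrt p\le\sigma^{-1/2}\le4w(\sigma)/\sigma$, so (3.11) still holds.

Fix $h$. The set $\{t:\sigma(t)\ge h\}$ is an interval, possibly empty. On it, $|r'|\le12w(h)/h$ by (3.11) and (2.1). On the closure of its complement, $|r|\le4w(h)$ by (3.10). A segment of length at most $h$ splits into at most one piece of the first kind and two of the second. Hence $h$-increments of $r$ in direction $j$ are at most $(12+8+8)w(h)$.

Finally, let $u,v$ be $h$-neighbours in a direction other than $j$, with $u_j=v_j=t\in(0,1)$. The difference of the corresponding functions $f$ has derivative at most $w(h)\bar x^{-1/2}$ in absolute value at $x$. If $x=t+y(W-t)$ with $0\le y\le1$, concavity gives $\bar x\ge(1-y)\bar t$. Therefore
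$$
|r(u)-r(v)|\le\sqrt p\,w(h)\,\bar t^{-1/2}\,\mathrm E|W-t|\int_0^1(1-y)^{-1/2}\,dy\le2w(h).
$$
This completes the proof of (3.8). ∎

Under Condition 2.4 the bias is smaller. Its exact order can be found when $C$ has lower tail dependence, in the sense that
$$
c:=\inf_{0<t\le1}C(t,\dots,t)/t>0. \tag{3.12}
$$
The Clayton copulas with positive parameter are examples.

**Proposition 3.5.** *Under Condition 2.4, $\|B_mC-C\|_\rho\le K/\{m_*\rho(1/m_*)\}$. Under (3.12), $\|B_mC-C\|_\rho\ge c^2/\{4m_*\rho(1/m_*)\}$.*

*Proof.* In the notation of the previous proof, Condition 2.4 gives $|f'(x)-f'(t)|\le K|x-t|/\bar t$. Thus $|\mathrm Ef(W)-f(t)|\le K\,\mathrm E(W-t)^2/\bar t=K/p$, and (3.7) gives $\|B_mC-C\|_\infty\le K/m_*$. Both $C$ and $B_mC$ are nondecreasing and $1$-Lipschitz in each coordinate, so $\omega(B_mC-C,h)\le h$. Now use (2.2) with $\delta=1/m_*$.

For the lower bound, suppose that $m_1=m_*$ and put $t=c/(2m_*)$. Since $C(S_1/m_1,\dots,S_d/m_d)\le S_1S_2/m_2$, we have $B_mC(t,\dots,t)\le m_*t^2=ct/2$. So $C-B_mC$ is at least $c^2/(4m_*)$ at $(t,\dots,t)$. It vanishes at the $(1/m_*)$-neighbour $(0,t,\dots,t)$. ∎

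### 3.4 Limit theorems

In what follows, $m=m(n)$ satisfies $m_*\to\infty$.

**Theorem 3.6.** *Let $C$ satisfy Condition 2.3, and let $\rho$ be a modulus with $\Omega_{1/2}=o(\rho)$.*

*(i) Under (I) or (M$_a$), if $\Omega_\lambda=o(\rho)$, then $\mathbb G_n^\#\rightsquigarrow\mathbb G^C$ in $\mathcal H_\rho$.*

*(ii) Suppose, for any sampling scheme, that $\mathbb G_n^\#\rightsquigarrow\mathbb G$ in $\mathcal H_\rho$. Then $\mathbb G_{n,m}\rightsquigarrow\mathbb G$ in $\mathcal H_\rho$ if and only if*
$$
\sqrt n\,\rho(1/m^*)\to\infty\qquad\text{and}\qquad\sqrt n\,\|B_mC-C\|_\rho\to0. \tag{3.13}
$$
*In that case $\|\mathbb G_{n,m}-\mathbb G_n^\#\|_\rho=o_P(1)$.*

*(iii) The first condition in (3.13) holds if $m^*=O(n)$, and the second holds if $n=O(m_*)$. In particular, both hold for the empirical beta copula.*

*Proof.* (i) Combine (3.1), Proposition 3.2 and Lemma 2.2.

(ii) The sequence $(\mathbb G_n^\#)$ is tight in $\mathcal H_\rho$, so $\|B_m\mathbb G_n^\#-\mathbb G_n^\#\|_\rho=o_P(1)$ by Lemma 2.1. Under (3.13), the other two terms of (3.2) tend to zero, by Lemma 3.3(i). This proves sufficiency and the last claim.

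Conversely, let $\mathbb G_{n,m}\rightsquigarrow\mathbb G$. The univariate margins of $\mathbb G$ vanish, because those of $\mathbb G_n^\#$ do. Hence $\|\mu_{n,j}\|_\rho\to0$. Since $\sqrt h\le4\Omega_{1/2}(h)=o(\rho(h))$, Lemma 3.3(ii) gives the first condition in (3.13).

It follows that $\mathbb G_n^\#+b_n\rightsquigarrow\mathbb G$, where $b_n=\sqrt n(B_mC-C)$. The nonrandom sequence $(b_n)$ is a difference of two tight sequences, so it is relatively compact. For any limit point $b$, the processes $\mathbb G+b$ and $\mathbb G$ have the same law. This forces $b(u)=0$ for every $u$.

(iii) Use $\sqrt h=o(\rho(h))$ and Proposition 3.4. ∎

For $\rho\equiv1$, the assumption $\Omega_{1/2}=o(\rho)$ follows from Condition 2.3, and the first condition in (3.13) is automatic. Parts (ii) and (iii) then give Theorem 3.6(ii) of [18] for samples without ties.

The next theorem determines the critical exponent. Its negative statements rely on Section 4.

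**Theorem 3.7.** *Let $C$ be any copula, and let $0<\gamma<1$.*

*(i) Under (I), $\mathbb G_n^\beta\rightsquigarrow\mathbb G^C$ in $\mathcal H_\gamma$ if $\gamma<\gamma_C$. More precisely, it suffices that Condition 2.3 holds and $\Omega_{1/2}(h)=o\big(h^\gamma\{\log(1/h)\}^{-1/2}\big)$.*

*(ii) If $\gamma\le1/2$ and $\|\mathbb G_n^\beta\|_\gamma=O_P(1)$, under any serial dependence, then Condition 2.3 holds and $\Omega_{1/2}(h)=O\big(h^\gamma\log^2(1/h)\big)$. Under (I), $\mathbb G_n^\beta$ does not converge weakly in $\mathcal H_\gamma$ if $\gamma>\gamma_C$ or $\gamma\ge1/2$.*

*(iii) Under (M$_a$), $\mathbb G_n^\beta\rightsquigarrow\mathbb G^C$ in $\mathcal H_\gamma$ if $\gamma<(1-1/a)\gamma_C$.*

*(iv) For all $d\ge2$, $a>1$ and $\kappa\in(0,1/2]$, there is a sequence satisfying (M$_a$), with $\gamma_C=\kappa$, for which $\mathbb G_n^\beta$ does not converge weakly in $\mathcal H_{(1-1/a)\kappa}$.*

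*Proof.* In (i), Lemma 2.5(ii) gives $\Omega_{\lambda_0}(h)=o(h^\gamma)$. In (iii), choose $\theta<\theta_a$ and $\kappa<\gamma_C$ with $2\theta\kappa>\gamma$; the same lemma gives $\Omega_\theta(h)=o(h^\gamma)$. In both cases Theorem 3.6 applies.

Suppose that $\|\mathbb G_n^\beta\|_\gamma=O_P(1)$ with $\gamma\le1/2$. Then for each $n$ some realization $C_n$ of $\mathbb C_n^\#$ satisfies $\|B_nC_n-C\|_\gamma\le K/\sqrt n$. Proposition 4.1 gives the first claim of (ii), and hence $\gamma\le\gamma_C$.

Under (I), convergence for some $\gamma\ge1/2$ would imply convergence in $\mathcal H_{1/2}$, and so Condition 2.3. By Theorem 3.6 with $\rho\equiv1$, the limit would be $\mathbb G^C$. This contradicts Proposition 4.2. Part (iv) follows from Proposition 4.3 by the same identification of the limit. ∎

**Corollary 3.8.** *Assume Condition 2.4.*

*(i) Under (I), $\mathbb G_n^\beta$ converges weakly in $\mathcal H_\rho$ if and only if $\lambda_0=o(\rho)$. The limit is then $\mathbb G^C$.*

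*(ii) Let $0\le\gamma<1/2$ under (I), or $0\le\gamma<\theta_a$ under (M$_a$). Then $\mathbb G_{n,m}\rightsquigarrow\mathbb G^C$ in $\mathcal H_\gamma$ provided that*
$$
(m^*)^\gamma=o(\sqrt n)\qquad\text{and}\qquad\sqrt n=o(m_*^{1-\gamma}).
$$
*The first condition is necessary. The second is necessary if (3.12) holds.*

*Proof.* Lemma 2.5(iii) gives $\Omega_\lambda\le K\lambda$. Part (i) follows from Theorem 3.6 and Proposition 4.2, and part (ii) from Theorem 3.6 and Proposition 3.5. ∎

**Remark 3.9 (Weighted convergence).** Put $g(u)=\min_j\min\{u_j,\max_{k\ne j}(1-u_k)\}$. Theorem 2 of [2] states that $\mathbb G_n^\beta/g^\gamma\rightsquigarrow\mathbb G^C/g^\gamma$ in $\ell^\infty$ for $0\le\gamma<1/2$, with $0/0=0$. It assumes geometric strong mixing and the second-order condition recalled in Subsection 2.2.

All copulas agree on $\{g=0\}$, and every $u$ lies within distance $g(u)$ of this set in the maximum norm. So $|f|\le d\,\|f\|_\gamma\,g^\gamma$ whenever $f$ vanishes there. By Theorem 3.7(iii) and the continuous mapping theorem, the weighted convergence holds for $0<\gamma<(1-1/a)\gamma_C$. Under the assumptions of [2], $\gamma_C=1/2$ and $a$ is arbitrary, which gives their full range.

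**Remark 3.10 (Singular scores).** If a box $R$ has shortest side $s(R)$, the rectangular increment of $f$ over $R$ is at most $2^{d-1}\|f\|_\gamma\,s(R)^\gamma$ in absolute value. Convergence in $\mathcal H_\gamma$ therefore gives a central limit theorem for the rank statistics $\int J\,d\mathbb C_n^\beta$, uniformly over all scores
$$
J=\int\mathbf 1_R\,\nu(dR)\qquad\text{with}\qquad\int s(R)^\gamma\,|\nu|(dR)\le1,
$$
where $\nu$ is a signed measure on boxes. Such scores can be unbounded near any point of the cube.

## 4 Sharpness

### 4.1 Smoothness of the copula

The following inverse theorem uses the classical dyadic telescoping method of approximation theory; see DeVore and Lorentz [4].

**Proposition 4.1.** *Let $0<\gamma\le1/2$. Suppose that there are copulas $C_n$ with $\|B_nC_n-C\|_\gamma=O(n^{-1/2})$. Then $C$ satisfies Condition 2.3, and $\Omega_{1/2}(h)=O(h^\gamma\log^2(1/h))$.*

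*Proof.* Let $f$ be a real polynomial, bounded in modulus by $A$ on the closed complex unit disc and by $\eta$ on $[-1,1]$. Then
$$
|f'(0)|\le2r(\eta+A2^{-r}),\qquad r=1,2,\dots. \tag{4.1}
$$
Indeed, by Cauchy's estimates, the Taylor polynomial $T$ of degree $r$ is bounded by $\eta+A2^{-r}$ on $[-1/2,1/2]$. Bernstein's inequality gives $|T'(0)|\le2r\max_{[-1/2,1/2]}|T|$.

Put $P_k=B_{2^k}C_{2^k}$ and $\Delta_k=P_{k+1}-P_k$. Then $P_k\to C$ uniformly, and
$$
\omega(\Delta_k,h)\le K2^{-k/2}h^\gamma. \tag{4.2}
$$
Fix $j$ and $s\in(0,1/4]$. The constants below do not depend on $s$. Let $k_0$ be the least integer with $2^{k_0}s\ge4$. For $k\ge k_0$ put $\delta=(s2^{-k})^{1/2}$, so that $\delta\le s/2$.

Let $\bar u_j\ge s$ and let $z$ be complex with $|z|\le1$. Write $\zeta=u_j+\delta z=x+iy$. Then $0<x<1$, $\bar x\ge s/2$ and
$$
|\zeta|+|1-\zeta|\le1+\frac{y^2}{2\bar x}\le1+2^{-k}.
$$
The moduli of the Bernstein basis polynomials of degree $n$ at $\zeta$ sum to $(|\zeta|+|1-\zeta|)^n$. Hence $|\Delta_k(u+\delta z\mathbf e_j)|\le e+e^2<11$, where $\mathbf e_j$ is the $j$th unit vector.

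Apply (4.1) with $r=k$ to $f(z)=\Delta_k(u+\delta z\mathbf e_j)-\Delta_k(u)$. By (4.2) we can take $\eta=K2^{-k/2}\delta^\gamma$, and we obtain
$$
\sqrt s\,|\partial_j\Delta_k(u)|\le Kk\,2^{-k\gamma/2}. \tag{4.3}
$$
So $\partial_jP_k$ converges uniformly on $\{\bar u_j\ge s\}$. As $s$ is arbitrary, Condition 2.3 holds, and on this set
$$
\dot C_j=\partial_jP_{k_0}+\sum_{k\ge k_0}\partial_j\Delta_k.
$$

Now let $u,v\in I_j$ be $h$-neighbours with $h\le1/2$. Take $s=\min(\bar u_j,\bar v_j)$ and $k_1=\lceil2\log_2(1/h)\rceil$. For $k_0\le k\le k_1$, apply (4.1) with $r=k_1$ to $f(z)=\Delta_k(u+\delta z\mathbf e_j)-\Delta_k(v+\delta z\mathbf e_j)$. This gives
$$
\sqrt s\,|\partial_j\Delta_k(u)-\partial_j\Delta_k(v)|\le Kk_1(h^\gamma+2^{k/2-k_1})\le Kk_1h^\gamma.
$$
By (4.3), the terms with $k>k_1$ contribute at most $Kk_1h^\gamma$ in total.

By (2.3), $\partial_jP_{k_0}$ has Bernstein coefficients in $[0,1]$ and degrees at most $2^{k_0}\le8/s$. It therefore takes values in $[0,1]$ and has partial derivatives bounded by $8/s$. Thus
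$$
\sqrt s\,|\partial_jP_{k_0}(u)-\partial_jP_{k_0}(v)|\le\sqrt s\,\min(1,8h/s)\le\sqrt{8h}.
$$
Adding these bounds and using $\bar u_j^{1/2}\le\sqrt s+\sqrt h$, we find $D_{1/2}(h)\le Kk_1^2h^\gamma$. Lemma 2.5(i) completes the proof. ∎

### 4.2 Roughness of the limit process

**Proposition 4.2.** *Assume (I) and Condition 2.3. If $\mathbb G^C\in\mathcal H_\rho$ almost surely, then $\lambda_0=o(\rho)$.*

*Proof.* By passing to a bivariate margin, we may take $d=2$. The continuous function $\dot C_1(1/2,\cdot)$ runs from $0$ to $1$, so there is $v\in(0,1)$ with $\dot C_1(1/2,v)=1/2$. Put $p(x)=\dot C_1(x,v)$ and $\varepsilon(x,y)=\mathbf 1\{y\le v\}-p(x)$. Under $C$, the function $\varepsilon$ has conditional mean zero given $x$.

Let $\mathbb W$ be the $C$-Brownian bridge indexed by square-integrable functions, with $\mathbb U(u)=\mathbb W(\mathbf 1_{[0,u]})$. Take a continuous version of $Z(s)=\mathbb W(\mathbf 1\{x\le s\}\varepsilon)$. It is a Brownian motion run with the clock $\tau(s)=\int_0^sp(x)\{1-p(x)\}\,dx$. By (3.1),
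$$
\mathbb G^C(s,v)=Z(s)-\dot C_2(s,v)Z(1)+\mathbb W(f_s),
$$
where $f_s$ is a function of $x$ alone.

The bridge $Z^0(s)=Z(s)-\tau(s)Z(1)/\tau(1)$ is uncorrelated with $Z(1)$ and with every $\mathbb W(f_t)$. Thus $\mathbb G^C(\cdot,v)=Y+Z^0$, with $Y$ independent of $Z^0$. Since $Y-Z^0$ has the same law as $Y+Z^0$, we get $\omega(Z^0,h)=o(\rho(h))$ almost surely. The same then holds for $Z$, because $\tau$ is Lipschitz.

On an interval around $1/2$ we have $\tau'\ge1/8$. Lévy's theorem on the modulus of continuity of Brownian motion gives $\liminf_{h\downarrow0}\omega(Z,h)/\lambda_0(h)>0$ almost surely. Hence $\lambda_0=o(\rho)$. ∎

### 4.3 Serial dependence

Our example lingers near zero, in the spirit of the Markov chains of Doukhan et al. [5]. Its copula has quadratic sections, as in Quesada-Molina and Rodríguez-Lallena [14].

**Proposition 4.3.** *Let $d\ge2$, $a>1$ and $0<\kappa\le1/2$. There is a stationary sequence without ties that satisfies (M$_a$) and has $\gamma_C=\kappa$, and for which $\mathbb G^C$ does not lie almost surely in $\mathcal H_{(1-1/a)\kappa}$. If $\kappa=1/2$, its copula satisfies Condition 2.4.*

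*Proof.* It is enough to treat $d=2$, since further coordinates can be filled with independent uniform variables.

*The copula.* Let $A_0$ be smooth and supported in $[-1,1]$, with $|A_0'|\le A_0'(0)=1$. For a constant $\epsilon\in(0,1/4]$ to be chosen, put $t_k=2^{-k}$, $w_k=\epsilon\,t_k^{1/(2\kappa)}$ and
$$
A(x)=\sum_{k\ge1}w_kA_0\Big(\frac{x-t_k}{w_k}\Big),\qquad C(x,y)=xy+A(x)\,y(1-y).
$$
The summands have disjoint supports, so $|A'|\le1$ and $A(0)=A(1)=0$. Hence $C$ is a copula with density $1+A'(x)(1-2y)$. It satisfies Condition 2.3, and $\dot C_2$ is Lipschitz.

The $k$th bump of $\bar x^{1/2}A'(x)$ has width at most $2w_k$, height of exact order $w_k^\kappa$, and Lipschitz constant $O(w_k^{\kappa-1})$. Therefore $\gamma_C=\kappa$. If $\kappa=1/2$, then $\bar xA'(x)$ is Lipschitz, and Condition 2.4 holds.

*The sequence.* For $k\ge0$, let $p_k=1/(2^{k+1}-1)$ and $r_k=1-2^{-k/a}$. Let $(\zeta_{i,k})_{i\in\mathbb Z}$, $k\ge0$, be independent stationary Markov chains on $\{0,1\}$. At each step, chain $k$ keeps its value with probability $r_k$ and is otherwise redrawn from the Bernoulli$(p_k)$ law.

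Put $J_i=\max\{k:\zeta_{i,k}=1\}$. This is well defined because $p_0=1$ and $\sum_kp_k<\infty$, and
$$
\mathrm P(J_i<k)=\prod_{l\ge k}(1-p_l)=1-2^{-k}.
$$
Using fresh independent randomness for each $i$, draw $X_{i,1}$ uniformly from $(2^{-J_i-1},2^{-J_i})$, and then draw $X_{i,2}$ from the conditional law under $C$ given $X_{i,1}$. The resulting sequence is stationary, has distribution function $C$, and has no ties.

Let $\zeta'$ be an independent copy of $\zeta_0=(\zeta_{0,k})_k$. We can generate $\zeta_i$ by taking its $k$th entry from $\zeta_0$ with probability $r_k^i$, and from $\zeta'$ otherwise. The Markov property gives
$$
\alpha(i)\le\mathrm P(\zeta_i\ne\zeta')\le2\sum_{k\ge0}p_kr_k^i\le4\int_0^1\exp(-ix^{1/a})\,dx=O(i^{-a}),
$$
uniformly in $\epsilon$.

*The limit process.* For $k\ge1$ and $i\ge0$,
$$
\operatorname{Cov}(\mathbf 1\{J_0<k\},\mathbf 1\{J_i<k\})=\prod_{l\ge k}\{(1-p_l)^2+p_l(1-p_l)r_l^i\}-\prod_{l\ge k}(1-p_l)^2\ge\tfrac14p_kr_k^i .
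$$
Since $X_{i,1}\le t_k$ exactly when $J_i\ge k$, summing over $i$ gives $\operatorname{Var}\mathbb U(t_k,1)\ge t_k^{2\theta_a}/8$.

Put $s_k=t_k+w_k$. We have $\dot C_1(t_k,\frac12)=\frac34$, $\dot C_1(s_k,\frac12)=\frac12$ and $\dot C_2(x,\frac12)=x$. Hence
$$
\begin{aligned}
\mathbb G^C(s_k,\tfrac12)-\mathbb G^C(t_k,\tfrac12)=\tfrac14\mathbb U(t_k,1)&+\{\mathbb U(s_k,\tfrac12)-\mathbb U(t_k,\tfrac12)\}\\&-\tfrac12\{\mathbb U(s_k,1)-\mathbb U(t_k,1)\}-w_k\mathbb U(1,\tfrac12).
\end{aligned}
$$
The first term on the right has standard deviation at least $t_k^{\theta_a}/12$. By (A.1) below, the rest has standard deviation at most $Kw_k^{\theta_a}\le K\epsilon^{\theta_a}t_k^{\theta_a}$, where $K$ depends on $a$ only.

For small $\epsilon$, the whole increment therefore has standard deviation at least
$$
t_k^{\theta_a}/24=(w_k/\epsilon)^{(1-1/a)\kappa}/24.
$$
These increments are Gaussian, so after division by $w_k^{(1-1/a)\kappa}$ they do not tend to zero in probability. ∎

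## 5 Concluding remarks

In the supremum norm, a wide range of Bernstein degrees leads to the same limit. Hölder norms distinguish between them. For independent observations from a copula satisfying Condition 2.4 and (3.12), degrees $m_j\asymp n^b$ give convergence to $\mathbb G^C$ in every $\mathcal H_\gamma$, $\gamma<1/2$, if and only if $b=1$. Within the Bernstein family, this is an asymptotic argument for the choice made in [18].

One boundary case is not settled. For independent data and $0<\gamma=\gamma_C<1/2$, the sufficient condition and the necessary condition in Theorem 3.7 differ by a power of $\log(1/h)$. We have also not treated samples with ties, or the data-adaptive smoothers of [11].

## Appendix: Proof of Lemma 3.1

### A.1 Independent observations

We use Proposition A.1 of Segers [17], an inequality due to Einmahl and Tsukahara. It implies that, for any copula, $0<h\le1/2$ and $x\ge0$,
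$$
\mathrm P\{\omega(\mathbb U_n,h)\ge x\}\le\frac{K_1}h\exp\Big\{-\frac{K_2x^2}h\,\phi\Big(\frac x{\sqrt n\,h}\Big)\Big\}.
$$
Here $K_1,K_2>0$ depend only on $d$, and $\phi(y)=2y^{-2}\{(1+y)\log(1+y)-y\}\ge1/(1+y/3)$.

Take $x=M\lambda_0(h)$ with $M\ge1$ and $h\ge h_n$. The argument of $\phi$ is then at most $M$, so the probability is at most $K_1h^{-1}(h/e)^{3K_2M/4}$. The sum of these bounds over $h=2^{-k}$, $k\ge1$, tends to zero as $M\to\infty$. Other values of $h\le1/2$ are handled by rounding up to a power of $2$, and larger ones by $\omega(\mathbb U_n,1)\le2\omega(\mathbb U_n,1/2)$. ∎

### A.2 Strongly mixing observations

Under geometric mixing, a bound of this type is given in [1, Proposition 4.4]. The exponent $\theta_a$ appears in the weighted univariate theorem of Shao and Yu [19], for $a>1+\sqrt2$. To cover all $a>1$ in all dimensions, we combine dyadic boxes and random signs, as used by Rio [15, Chapter 7], with an exponential supermartingale of the kind used by Freedman [6].

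We regard $C$ and $\mathbb U_n$ as set functions. If $C(A)\le h\le1$, then
$$
\sum_{k\in\mathbb Z}|\operatorname{Cov}(\mathbf 1_A(U_0),\mathbf 1_A(U_k))|\le h+2\sum_{k\ge1}\min\{h,\alpha(k)\}\le Kh^{2\theta_a}. \tag{A.1}
$$

**Lemma A.1.** *Assume (M$_a$). Let $\mathcal D$ be a family of $N$ disjoint Borel sets, each of $C$-measure at most $h\le1$. Then*
$$
\mathrm E\max_{A\in\mathcal D}|\mathbb U_n(A)|\le K\log(2N)\,\{h^{\theta_a}+n^{-(a-1)/(2a+2)}\},
$$
*where $K$ does not depend on $\mathcal D$.*

*Proof.* Let $q=\lceil n^{1/(a+1)}\rceil$, so that $n\alpha(q)\le Kq$. Cut $\{1,\dots,n\}$ into at most $2n/q$ consecutive blocks of length $q$, the last one possibly shorter. Let $\mathcal F_b$ be generated by the observations in the first $b$ blocks, and let it be trivial for $b\le0$. Let $Y_b(A)$ be the sum of $\mathbf 1_A(U_i)-C(A)$ over block $b$. Then
$$
|Y_b(A)|\le q,\qquad\sum_A|Y_b(A)|\le2q,\qquad\sum_AY_b(A)^2\le2q^2.
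$$

Suppose that $(Z_A)_{A\in\mathcal D}$ depends only on block $b$ and satisfies $\sum_A|Z_A|\le z$. We claim that
$$
\mathrm E\max_A|\mathrm E(Z_A\mid\mathcal F_{b-2})-\mathrm EZ_A|\le4z\,\alpha(q). \tag{A.2}
$$
For fixed signs $\epsilon_A$, the variable $Z=\sum_A\epsilon_AZ_A$ is bounded by $z$. The quantity $\mathrm E|\mathrm E(Z\mid\mathcal F_{b-2})-\mathrm EZ|$ is the covariance of $Z$ with an $\mathcal F_{b-2}$-measurable sign. By Ibragimov's covariance inequality [8], it is at most $4z\alpha(q)$. Now average over independent symmetric signs and use $\max_A|x_A|\le\mathrm E_\epsilon|\sum_A\epsilon_Ax_A|$. This proves (A.2), with no factor depending on $N$.

We treat even and odd blocks separately. With $b$ running through one parity class, put
$$
L(A)=\sum_b\mathrm E\{Y_b(A)\mid\mathcal F_{b-2}\},\qquad M(A)=\sum_bY_b(A)-L(A),\qquad V(A)=\sum_b\mathrm E\{Y_b(A)^2\mid\mathcal F_{b-2}\}.
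$$
Let $s=2q+\sqrt n\,h^{\theta_a}$. By (A.1) and (A.2),
$$
\mathrm E\max_A|L(A)|\le16n\alpha(q)\le Ks,\qquad\mathrm E\max_AV(A)\le Knh^{2\theta_a}+16nq\,\alpha(q)\le Ks^2 .
$$

Each $M(A)$ is a sum of martingale differences bounded by $2q\le s$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives $\mathrm E\exp\{\pm M(A)/s-V(A)/s^2\}\le1$. Sum over $A$ and both signs, and apply Jensen's inequality, to obtain
$$
\mathrm E\max_A|M(A)|\le s\log(2N)+s^{-1}\,\mathrm E\max_AV(A)\le Ks\log(2N).
$$
Adding the two parity classes and dividing by $\sqrt n$ proves the lemma. ∎

*Proof of Lemma 3.1 under (M$_a$).* Here $h_n=n^{-1/(2-2\theta)}$. Since $\theta<\theta_a$, we have $n^{-(a-1)/(2a+2)}\le h_n^{\theta_a}$. Choose the integer $p$ with $h_n/2<2^{-p}\le h_n$.

For $l\in\{0,\dots,p\}^d$, let $\mathcal D_l$ be the partition of $(0,1]^d$ into dyadic boxes with sides $2^{-l_1},\dots,2^{-l_d}$, and put $|l|=\max_jl_j$. There are at most $2^{d|l|}$ boxes. Each has $C$-measure at most $2^{-|l|}$, because $C$ has uniform margins. Define
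$$
T_n=\sum_l2^{\theta|l|}\max_{A\in\mathcal D_l}|\mathbb U_n(A)|.
$$
At most $d(k+1)^{d-1}$ indices have $|l|=k$. So Lemma A.1 gives
$$
\sup_n\mathrm ET_n\le K\sum_{k\ge0}(k+1)^d\,2^{-k(\theta_a-\theta)}<\infty.
$$

Let $u,v$ be $x$-neighbours on the grid of mesh $2^{-p}$. Up to sign, $\mathbb U_n(u)-\mathbb U_n(v)$ is the $\mathbb U_n$-measure of a box with one side of length at most $x$. An interval with endpoints on the grid is a disjoint union of dyadic intervals, with at most two of each length. The box is therefore a disjoint union of at most $2^d$ members of each $\mathcal D_l$, and only indices with $2^{-|l|}\le x$ occur. Hence
$$
|\mathbb U_n(u)-\mathbb U_n(v)|\le2^dx^\theta T_n. \tag{A.3}
$$

For general $u$, let $u^-$ and $u^+$ be obtained by rounding all coordinates down and up to the grid. By monotonicity and the identity $\sqrt n\,h_n=h_n^\theta$,
$$
\mathbb U_n(u^-)-d\,h_n^\theta\le\mathbb U_n(u)\le\mathbb U_n(u^+)+d\,h_n^\theta.
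$$
With (A.3), this gives $|\mathbb U_n(u)-\mathbb U_n(u^-)|\le K(1+T_n)h_n^\theta$. If $u,v$ are $h$-neighbours and $h\ge h_n$, then $u^-,v^-$ are $2h$-neighbours. Using (A.3) once more, we conclude that $\omega(\mathbb U_n,h)\le K(1+T_n)h^\theta$ for all $h\ge h_n$. ∎
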